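# Exact Limits of Bayesian Road Tracking: Error Probabilities, the Critical Window and Correlated Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian model of a visual task generates its own problem instances, so we can ask how well the best estimator performs on them. For road tracking on a tree, Yuille and Coughlan bounded the error of the maximum a posteriori (MAP) estimate by means of an order parameter $K$, and placed a phase transition at $K=0$. Later work on hidden trails locates the transition instead at $\kappa=0$, where $\kappa$ is a Kullback–Leibler divergence minus the entropy of the prior. We determine the optimal performance itself. For $\kappa>0$ we find, up to a constant factor and for every road length $N$, the least possible probability of getting $m$ or more arcs wrong. MAP attains it. There are three regimes, and $K$ is the correct exponent in two of them. When $\kappa$ is of order $N^{-1/2}$, the recoverable fraction of the road is random, and at $\kappa=0$ it follows the arcsine law. As $\kappa$ decreases to zero, the least expected error is asymptotic to $\sigma^2/(2\kappa^2)$, where $\sigma^2$ is the variance of the reward per arc. We prove the transition, the window and this asymptotic formula also when road and clutter form a hidden Markov field with arbitrarily strong correlations.

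**Index Terms:** (i) Bayesian inference, (ii) Phase transitions, (iii) Road tracking, (iv) Branching random walks.

## 1 Introduction

When a vision problem is posed as Bayesian inference, its difficulty becomes a mathematical quantity. How much of a target can be recovered? How likely is a large mistake? What happens when the cues are only just strong enough? Do the answers survive when the clutter has structure of its own?

Yuille and Coughlan [1] studied such questions for the road model of Geman and Jedynak [2]. Their Theorem 4 shows that the expected number of completely false paths which beat the road tends to zero or infinity according to the sign of a parameter $K$. It concludes that the road cannot be found if $K<0$. Their Theorem 5 bounds the expected error when $K>0$. The approach was extended to Markov models in [3].

An expected count can be dominated by rare images, and the impossibility conclusion is false. For independent responses, the threshold for testing whether a trail is *present* is $\kappa=0$. See Arias-Castro, Candès, Helgason and Zeitouni [4] and, for general trees and priors, Berger and Peres [5]. Lev, Peled and Peres [6] treat recovery of an infinite trail in Gaussian noise. In the physics literature, Kim and Lamacraft [7] find that the recovered fraction jumps from zero to one. Gerbino, Giachetti, Le Doussal and De Luca [8] use a travelling-wave argument to obtain a scaling function for the posterior entropy in a window of width $N^{-1/2}$.

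We therefore claim no novelty for the location of the transition with independent responses. To our knowledge, the following results are new:

- matching bounds, up to constants, on the optimal error and success probabilities (Theorem 3);
- the sharp transition in correlated clutter (Theorem 4);
- the limit law of the recovered fraction in the critical window, with the optimality of MAP there (Theorem 5);
- the exact divergence of the optimal expected error (Theorem 6).

Several of our tools are borrowed. The road is the spine of a size-biased branching random walk, as in Lyons [9]. The barrier method goes back to Bramson [10], and the logarithmic correction for branching random walks is due to [11], [12]. Our error exponent has the form of Gallager's random coding exponent [13], and inequality (10) adapts the converse of Verdú and Han [14].

Section 2 outlines the results. Section 3 develops the estimates for branching random walks, and Section 4 defines the road models. Section 5 proves the main theorems. Sections 6 and 7 discuss their scope.

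## 2 Technical Overview

This section is informal. All logarithms are natural.

The road makes $N$ independent turns with law $p$ on $Q$ choices. Responses have law $P_{on}$ on the road and $P_{off}$ elsewhere. With $L=dP_{on}/dP_{off}$, put
$$\psi(s)=\log\sum_a p(a)^s+\log\int L^s\,dP_{off}. \tag{1}$$
The order parameter of [1] is $K=-2\psi(1/2)$, whereas
$$\kappa=\psi'(1)=D(P_{on}\|P_{off})-H(p).$$

Let $v=\inf_{s>0}\psi(s)/s$, and let $\theta\in(0,\infty]$ be the minimizer. Then $\kappa>0$ exactly when $\theta<1$. In that case the optimal probability of making at least $m$ errors is of order
$$\mathcal E(m)=\begin{cases} m^{-1/2}\,e^{-Km}, & \theta<1/2,\\ m^{-3/2}\,e^{-Km}, & \theta=1/2,\\ m^{-3/(2\theta)}\,e^{vm}, & 1/2<\theta<1.\end{cases} \tag{2}$$
Each line decays exponentially. For $1<\theta<\infty$, the last expression instead gives the optimal probability of getting $m$ arcs *right*.

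For example, take three equally likely turns, $P_{on}=(0.9,0.1)$ and $P_{off}=(0.1,0.9)$. Then $K=-\log 1.08<0$, but $\kappa=0.6\log3>0$. So MAP has bounded expected error on a task which [1] classifies as impossible.

To obtain (2), we compare the best false path with the best path through the correct arc, which need not be the road. Near $\kappa=0$ we use a different principle: the road can be followed up to the point where its accumulated reward peaks, and no further.

## 3 The Theory of Branching Random Walks

Consider the infinite $Q$-ary tree, $Q\ge2$, with root $o$. We identify a vertex $u\ne o$ with the arc entering it. Its depth is $|u|$ and its ancestor at depth $j$ is $u_j$. We write $x\succeq u$ if $x$ lies in the subtree rooted at $u$.

The arc to the $a$-th child of each vertex carries a step distributed as $\xi_a$. The steps are independent and non-constant, and have all exponential moments. Let $S(u)$ be the sum of the steps from $o$ to $u$, and set
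$$M_n=\max_{|u|=n}S(u),\qquad W_n=\sum_{|u|=n}e^{S(u)},\qquad \psi(s)=\log\sum_aEe^{s\xi_a}.$$
Assume $\psi(1)=0$, and define $K,\kappa,\theta,v,\mathcal E$ from $\psi$ as in Section 2.

The function $s\psi'(s)-\psi(s)$ increases strictly from $-\log Q$ and equals $\kappa$ at $s=1$. Its zero is $\theta$, with $\theta=\infty$ if there is none. Thus $1-\theta$ has the sign of $\kappa$, and $v\le0$, with equality only if $\kappa=0$. When $\theta<\infty$ we have $v=\psi'(\theta)$, and we put
$$\alpha=\frac3{2\theta},\qquad b_n=vn-\alpha\log(n+1).$$
The sequence $b_n$ is decreasing. Constants $c,C>0$ depend on the step laws and may change from line to line.

Under $\mathbf P^s$, let $S_n$ be the random walk with step law $e^{s\xi-\psi(s)}\sum_aP(\xi_a\in d\xi)$. Its drift is $\psi'(s)$. Summing over paths gives, for $F\ge0$,
$$E\sum_{|u|=n}F(S(u_1),\dots,S(u_n))=\mathbf E^s\big[e^{n\psi(s)-sS_n}F(S_1,\dots,S_n)\big]. \tag{3}$$

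We use five known facts.

**(F1)** For a nondegenerate walk with finite third moment, the Berry–Esseen theorem gives $P(S_n\in I)\le C(1+|I|)(n+1)^{-1/2}$ for every interval $I$. It also gives a $\Lambda$ such that $P(S_n\in[y,y+\Lambda])\ge cn^{-1/2}$ for large $n$ and $|y-ES_n|\le\sqrt n$.

**(F2)** A centred walk $T$ with finite positive variance satisfies, for $y\ge0$,
$$P(T_j\le y+\alpha\log(j+1)\text{ for all }j\le n)\le C(1+y)(n+1)^{-1/2}.$$
See [15, (3.4)].

**(F3)** If $\theta<\infty$, then $P(M_n\ge b_n+y/\theta)\ge c(1+y)e^{-y}$ for large $n$ and $0\le y\le\sqrt n$. This is [15, Theorem 4.1] applied to $\theta(S(u)-v|u|)$. Since a step can exceed $v$, it follows that $c_0=\inf_{n\ge0}P(M_n\ge b_n)>0$.

**(F4)** Almost surely $M_n/n\to v$. This is the Hammersley–Kingman–Biggins theorem [16].

**(F5)** If $s>1$ and $\psi(s)<0$, then $\sup_nEW_n^s<\infty$ [17].

The first lemma says that a path which climbs early almost always has a good side branch.

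**Lemma 1.** *Let $\theta<\infty$ and $\lambda>0$. For $|u|=n$ and $y\in\mathbb R$,*
$$P(M_n\le y\mid\text{steps from $o$ to }u)\le C_\lambda e^{-\lambda z},\qquad z=\Big(\max_{0\le j\le n}[S(u_j)+b_{n-j}]-y\Big)_+ .$$

Proof. We first show that
$$P(M_n\le b_n-t)\le C_\lambda e^{-\lambda t}\quad\text{for all }n,t. \tag{4}$$
We may assume that $t$ is large. Put $\ell=\min(n,\lceil\sqrt t\,\rceil)$. The probability that some vertex at depth $\ell$ has $S\le-t$ is at most $e^{\ell\psi(-2\lambda)-2\lambda t}\le C_\lambda e^{-\lambda t}$.

If there is no such vertex, the event in (4) requires all $Q^\ell$ subtrees at depth $\ell$ to have relative maximum below $b_{n-\ell}$. This is impossible if $\ell=n$. Otherwise it has probability at most $(1-c_0)^{Q^{\sqrt t}}$. This proves (4).

Now suppose $z>0$, and let $j$ attain the maximum. If $j=n$, then $M_n\ge S(u)>y$. If $j<n$, take a child of $u_j$ other than $u_{j+1}$. The best value below it is $S(u_j)+\xi+M'_{n-j-1}$, where $\xi$ and $M'$ are independent of each other and of the conditioning. Apply (4) with $t=z+\xi$, use $b_{n-j}\le b_{n-j-1}$, and average over $\xi$. ∎

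Under $\mathbf P^\theta$ the walk $T_j=S_j-vj$ is centred. Define
$$\mathcal A(w)=\{\max_{j\le n}T_j\le w\},\qquad \mathcal B(r)=\{T_{n-i}-T_n\le r+\alpha\log(i+1)\text{ for all }i\le n\}.$$

**Lemma 2.** *For $n\ge1$, $w,r\ge0$ and any interval $I$ of length at most 3,*
$$\mathbf P^\theta(\mathcal B(r))\le \frac{C(1+r)}{n^{1/2}},\qquad \mathbf P^\theta(\mathcal B(r),\,T_n\in I)\le \frac{C(1+r)}{n},$$
$$\mathbf P^\theta(\mathcal A(w),\,\mathcal B(r),\,T_n\in I)\le \frac{C(1+w)(1+r)}{n^{3/2}}.$$

Proof. Retain $\mathcal A(w)$ only for the first $\lfloor n/3\rfloor$ steps, and $\mathcal B(r)$ only for the last $\lfloor n/3\rfloor$ steps. These restrictions are independent, and (F2) applies to each, after reversing time and sign for the second. Given both groups of steps, (F1) applied to the middle steps bounds the probability of $T_n\in I$ by $Cn^{-1/2}$. ∎

The next theorem concerns a forced choice between two whole trees. Primes denote an independent copy.

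**Theorem 1.** *If $\theta<1$, then for all $n\ge1$ and $t\in\mathbb R$,*
$$E[W_n;\,M_n\le M_n'+t]\le Ce^{|t|}\mathcal E(n),\qquad Ee^{\min(M_n,M'_n)}\ge c\,\mathcal E(n).$$

Proof. *Upper bound.* By monotonicity we may take $t\ge0$. Since $M'_n$ is attained at some $u'$, the first expectation is at most
$$E\sum_{|u|=|u'|=n}e^{S(u)}\,\mathbf 1\{\max(M_n,M'_n)\le S'(u')+t\}. \tag{5}$$

If $\theta<1/2$, keep only the constraint $S(u)\le S'(u')+t$, and apply (3) with $s=1/2$ to both trees. Splitting into unit intervals and using (F1), we get
$$e^{-Kn}\,\mathbf E^{1/2}\big[e^{(S_n-S_n')/2};\,S_n-S'_n\le t\big]\le Ce^{t/2}n^{-1/2}e^{-Kn}.$$

Now let $1/2\le\theta<1$. Condition on the two paths, apply Lemma 1 in each tree with $\lambda=2$, and then use (3) with $s=\theta$. In terms of the independent centred walks $T,T'$, put
$$h=T'_n+t,\qquad d=h-T_n,\qquad z=\Big(\max_{0\le j\le n}\big[\max(T_j,T'_j)-\alpha\log(n-j+1)\big]-h\Big)_+ .$$
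Since $\psi(\theta)=\theta v$, expression (5) is at most
$$Ce^{vn+\theta t}\;\mathbf E^\theta\big[e^{-(1-\theta)d-(2\theta-1)h-2z};\,d\ge0\big]. \tag{6}$$
Let $w=h+z+\alpha\log(n+1)$. The term $j=0$ shows that $w\ge0$. By the definition of $z$, both walks satisfy $\mathcal A(w)$ and $\mathcal B(d+z+t)$. Let $d_0,z_0,w_0$ be the integer parts of $d,z,w$.

If $\theta=1/2$, then $h$ drops out of the exponent in (6). Fix $d_0$ and $z_0$. Given $T'$, the endpoint $T_n$ lies in a fixed unit interval. The first two bounds of Lemma 2 give probability at most $C(1+d_0+z_0+t)^2n^{-3/2}$. Summing against $e^{-d_0/2-2z_0}$ bounds (6) by $C(1+t)^2e^{t/2}n^{-3/2}e^{vn}$. Here $v=-K$.

If $\theta>1/2$, then $\alpha(2\theta-1)=3-\alpha$, so
$$e^{-(2\theta-1)h-2z}\le(n+1)^{3-\alpha}e^{-(2\theta-1)w-z}.$$
Fixing $d_0,z_0,w_0$ places each of $T_n,T'_n$ in a deterministic interval of length at most 3. By Lemma 2, this has probability at most $C(1+w_0)^2(1+d_0+z_0+t)^2n^{-3}$. The sum over $d_0,z_0,w_0$ converges, and bounds (6) by $C(1+t)^2e^{\theta t}n^{-\alpha}e^{vn}$.

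In both cases $(1+t)^2e^{\theta t}\le Ce^t$, which proves the upper bound.

*Lower bound.* The expectation is positive, so it suffices to treat large $n$. It equals
$$\int_{\mathbb R} e^yP(M_n\ge y)^2\,dy. \tag{7}$$
If $\theta>1/2$, the range $y\le b_n$ contributes at least $c_0^2e^{b_n}\ge c\,\mathcal E(n)$. If $\theta=1/2$, then $\alpha=3$, and (F3) gives at least
$$ce^{b_n}\int_0^{\sqrt n}(1+y)^2dy\ge c\,\mathcal E(n).$$

Let $\theta<1/2$. Take $|y-n\psi'(1/2)|\le\sqrt n$, and let $I=[y,y+\Lambda]$ as in (F1). Put $\Gamma(u)=\sum_{|x|=n}e^{\theta(S(x)-S(u))}$. Since $\sum_{|u|=n}1/\Gamma(u)=1$,
$$\mathbf 1\{M_n\ge y\}\ge\sum_{|u|=n}\mathbf 1\{S(u)\in I\}/\Gamma(u).$$
Group the vertices $x$ by where they leave the path to $u$. Given the values $S_j=S(u_j)$, the mean of $\Gamma(u)$ is then at most
$$G=\sum_{i=0}^ne^{-\theta(S_n-S_{n-i}-vi)}.$$

Because $\psi'(1/2)>v$, there is $\varepsilon\in(0,1)$ with $\rho=\mathbf E^{1/2}e^{-\varepsilon\theta(S_1-v)}<1$. Use the subadditivity of $x\mapsto x^\varepsilon$, and in the $i$-th term apply (F1) to the first $n-i$ steps. This gives
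$$\mathbf E^{1/2}[G^\varepsilon;\,S_n\in I]\le C\sum_{i=0}^n\rho^i(n-i+1)^{-1/2}\le Cn^{-1/2}.$$
Markov's inequality and the lower bound in (F1) yield $\mathbf P^{1/2}(S_n\in I,\ G\le A)\ge cn^{-1/2}$ for a large constant $A$. By Jensen's inequality and (3),
$$P(M_n\ge y)\ge cn^{-1/2}e^{n\psi(1/2)-y/2}.$$
The integrand of (7) is therefore at least $cn^{-1}e^{-Kn}$ on an interval of length $2\sqrt n$. ∎

For the other side of the transition, fix $N$ and put $Z(u)=\sum_{|x|=N,\,x\succeq u}e^{S(x)}$.

**Theorem 2.** *Let $1\le k\le N$. If $1<\theta<\infty$, then*
$$ck^{-\alpha}e^{vk}\le E\max_{|u|=k}Z(u)\le Ck^{-\alpha}e^{vk}.$$
*If $\theta=\infty$, the expectation is $e^{vk+o(k)}$ as $k\to\infty$, uniformly in $N$.*

Proof. Given the first $k$ levels, the variables $Z(u)e^{-S(u)}$ are copies of $W_{N-k}$, which has mean one. So the expectation is at least $Ee^{M_k}$, and the lower bounds follow from (F3) and (F4).

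For $s>1$ with $\psi(s)<0$, conditional Jensen and (F5) give
$$E\max_{|u|=k}Z(u)\le C_s\,E\Big(\sum_{|u|=k}e^{sS(u)}\Big)^{1/s}.$$
If $\theta=\infty$, every $s>1$ is allowed. The right side is at most $C_se^{k\psi(s)/s}$, and $\psi(s)/s\to v$ as $s\to\infty$.

If $\theta<\infty$, then $\psi(\theta)<0$, so we can take $s>\theta$. Since $\sum_ue^{s(S(u)-M_k)}\ge1$,
$$\Big(\sum_ue^{sS(u)}\Big)^{1/s}\le\sum_ue^{S(u)-(s-1)(M_k-S(u))}\le C\sum_{d\ge1}e^{-(s-1)d}\sum_ue^{S(u)}\mathbf 1\{M_k\le S(u)+d\}.$$
Put $h=T_k+d$, and define $z,w$ as in the previous proof, using the single walk $T$ and $n=k$. By Lemma 1 with $\lambda=\theta$, and by (3), the inner sum has mean at most
$$Ce^{vk}\,\mathbf E^\theta e^{-(\theta-1)T_k-\theta z}=Ce^{vk}(k+1)^{3/2-\alpha}e^{(\theta-1)d}\,\mathbf E^\theta e^{-(\theta-1)w-z}.$$
The walk satisfies $\mathcal A(w)$ and $\mathcal B(d+z)$. Splitting by the integer parts of $w$ and $z$, Lemma 2 bounds the last expectation by $C(1+d)k^{-3/2}$. The sum over $d$ converges because $s>\theta$. ∎

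## 4 Mathematical Formulation of the Road Models

A *path* is a vertex of depth $N$. The road $X$ is a path whose turns are independent with a strictly positive law $p$. Let $\pi(u)$ be the probability that it passes through $u$. Its arcs are *on*, and all other arcs are *off*. The image $Y$ is generated in one of two ways.

**Independent responses.** Each arc has an independent response with law $P_{on}$ or $P_{off}$. These laws are distinct and mutually absolutely continuous, and (1) is finite for all real $s$. This includes the model of [1] with positive response probabilities, and Gaussian mean shifts.

**Hidden Markov responses.** Each vertex has a state in a finite set, and the state of the root is uniform. The state of an arc is drawn from that of its parent by a strictly positive transition matrix, $A_{on}$ or $A_{off}$. We observe a fixed function of each state, on the whole infinite tree. Observation noise can be included in the state. An example is an Ising field on the tree with free boundary, at any positive temperature, seen through noise.

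Let $\mathbb P_u$ be the law of the image when exactly the arcs from $o$ to $u$ are on. Thus $\mathbb P_o$ describes pure clutter. Define the *reward*
$$S(u)=\log\Big(\pi(u)\,\frac{d\mathbb P_u}{d\mathbb P_o}(Y)\Big),$$
and define $M_n,W_n,Z(u)$ from it as before. The joint law $P$ of road and image satisfies
$$P(X=x,\,Y\in dy)=e^{S(x)}\,\mathbb P_o(dy),\qquad\text{and}\qquad \mathbb E_oW_j=1\ \text{ for all } j. \tag{8}$$
In particular, the image has density $W_N$ with respect to $\mathbb P_o$.

For independent responses, $S(x)$ is the reward of [1] minus $N\log Q$. Under $\mathbb P_o$ it is a branching random walk with steps $\log p(a)+\log L$, and its function $\psi$ is (1).

An estimator $\hat X$ is a path computed from $Y$, possibly with randomization. Its overlap $\mathrm{Ov}(\hat X)$ is the number of arcs it shares with $X$, and its error is $\mathrm{Err}(\hat X)=N-\mathrm{Ov}(\hat X)$. The MAP estimate $X^*$ is any path of largest reward.

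## 5 Fundamental Limits: How much of the road can be found?

Our first main result replaces Theorems 4 and 5 of [1].

**Theorem 3.** *For independent responses there are constants $c,C>0$, depending only on the model, such that the following hold for all $1\le m\le N$.*

*(a) If $\kappa>0$, then, with $\mathcal E$ given by (2),*
$$c\,\mathcal E(m)\le\inf_{\hat X}P(\mathrm{Err}(\hat X)\ge m)\le P(\mathrm{Err}(X^*)\ge m)\le C\,\mathcal E(m).$$

*(b) If $\kappa<0$ and $\theta<\infty$, then*
$$c\,m^{-3/(2\theta)}e^{vm}\le\sup_{\hat X}P(\mathrm{Ov}(\hat X)\ge m)\le C\,m^{-3/(2\theta)}e^{vm}.$$
*If $\theta=\infty$, the supremum is $e^{vm+o(m)}$, uniformly in $N$.*

Proof. Suppose that $\mathrm{Err}(X^*)=i\ge2$. Then the best path through some false child of $X_{N-i}$ is at least as good as the best path through the true child. Let $\xi'$ and $\xi$ be the steps into these two children. The subtrees below them are independent of each other and of these steps. By (8), their laws are $\mathbb P_o$ and $W_{i-1}\mathbb P_o$.

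Apply Theorem 1 with $n=i-1$ and $t=\xi'-\xi$. Since $Ee^{|\xi'-\xi|}<\infty$, we get $P(\mathrm{Err}(X^*)=i)\le C\mathcal E(i)$. This is trivial for $i=1$. As $\mathcal E$ decays exponentially, summing over $i\ge m$ gives the upper bound in (a).

For the lower bound, reveal $X_{N-m}$ to the estimator. The responses outside its subtree then say nothing about the remaining turns. To make fewer than $m$ errors, the estimator must find the first turn in a problem of length $m$. By (8), the least probability of failing in that problem is
$$\mathbb E_o\Big[\sum_{|u|=1}Z(u)-\max_{|u|=1}Z(u)\Big]\ge\mathbb E_o\min(Z(1),Z(2))\ge Ee^{\min(\xi_1,\xi_2)}\;Ee^{\min(M_{m-1},M'_{m-1})},$$
where $1,2$ are two children of the root. This is a positive constant for $m=1$, and Theorem 1 covers $m\ge2$.

Finally, (8) shows that the supremum in (b) equals $\mathbb E_o\max_{|u|=m}Z(u)$. Apply Theorem 2. ∎

For example, take uniform turns, $P_{off}=\mathcal N(0,1)$ and $P_{on}=\mathcal N(\mu,1)$, and let $\mu_c=\sqrt{2\log Q}$. For $\mu_c<\mu<2\mu_c$, the optimal error probability has order
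$$m^{-3\mu/(2\mu_c)}\,e^{-m(\mu-\mu_c)^2/2}.$$
The parameter $K$ changes sign at $\mu=\sqrt2\,\mu_c$, in the interior of this range. It becomes the correct exponent only from $\mu=2\mu_c$ onwards.

### 5.1 Correlated Clutter

We now treat both kinds of response, with bounds that are uniform near the transition. Fix $Q$ and $\eta\in(0,1)$. Let $\mathcal M$ consist of the models with $p\ge\eta$ which are either

- hidden Markov, with all entries of $A_{on}$ and $A_{off}$ at least $\eta$, or
- independent, with $Ee^{\eta(\log L)^2}\le2$ under both $P_{on}$ and $P_{off}$.

Each hidden Markov, finite-alphabet or Gaussian-shift model of Section 4 lies in such a class. From here on, constants depend only on $Q$ and $\eta$ unless stated otherwise.

Let $Y^u$ be the image on the subtree rooted at $u$. It includes the response at $u$ only in the hidden Markov case. For $x\succeq u$, let $S^u(x)$ be the reward computed from $Y^u$ as though $u$ were the root. To *cut at $u$* means to draw the state of $u$ uniformly, ignoring its parent. For independent responses, cutting changes nothing. Given the on arcs, a cut makes $Y^u$ a fresh image, independent of the rest.

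**Lemma 3.** *Cutting at $u\ne o$ changes the law by a density in $[\eta,1/\eta]$, and*
$$|S(x)-S(u)-S^u(x)|\le C\qquad\text{for }x\succeq u.$$
*In the hidden Markov case, the rewards of a parent and child differ by at most $C$. Also $S(u)-\log\pi(u)$ is then within $C$ of the log-likelihood ratio of the image outside $Y^u$.*

Proof. For independent responses the reward is exactly additive. In the hidden Markov case there are at most $1/\eta$ states. So the ratio of a uniform probability to a matrix entry lies in $[\eta,1/\eta]$, and this density bound passes from the states to the image.

Hence $d\mathbb P_x/d\mathbb P_o$ is within a factor $\eta^{-2}$ of a product of two likelihood ratios. One comes from outside $Y^u$ and is the same for all $x\succeq u$. The other comes from the fresh image $Y^u$ and equals one for $x=u$. This proves the displayed bound and the last assertion.

Switching one arc from off to on also changes the law by a density in $[\eta,1/\eta]$. This gives the bound for a parent and child. ∎

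Write $R_i=S(X_i)$ for the reward along the road, and put
$$\Xi_j=\sum_{x:\ \mathrm{Ov}(x)=j}e^{S(x)-R_j}.$$
Cut in turn at each false child of $X_j$, and use Lemma 3 and (8). This gives
$$E\,\Xi_j\le C,\qquad\text{while}\qquad Z(X_k)=\sum_{j\ge k}e^{R_j}\,\Xi_j. \tag{9}$$

Our impossibility results rest on one inequality. For every estimator, $j\le k$ and $\delta>0$,
$$P\big(\hat X_k=X_k,\ Z(X_k)\le\delta e^{R_j}\big)=\mathbb E_o\big[Z(\hat X_k);\,Z(\hat X_k)\le\delta e^{S(\hat X_j)}\big]\le\delta\,\mathbb E_oW_j=\delta. \tag{10}$$

The next lemma is proved in the Appendix.

**Lemma 4.** *Each model in $\mathcal M$ has constants $\kappa$ and $\sigma\ge0$, bounded by $C$ in absolute value, such that*
$$|R_k-\kappa k-(\Delta_1+\dots+\Delta_k)|\le C\qquad(0\le k\le N).$$
*Here $(\Delta_i)$ is a martingale difference sequence whose law does not depend on $N$. For all real $\lambda$, $j\ge0$ and $n\ge1$,*
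$$E[e^{\lambda\Delta_i}\mid\mathcal F_{i-1}]\le e^{C\lambda^2},\qquad E\Big|\frac1n\sum_{i=j+1}^{j+n}\Delta_i^2-\sigma^2\Big|\le\frac C{\sqrt n}.$$

Thus $\kappa=\lim N^{-1}D(\mathbb P_X\|\mathbb P_o)-H(p)$ and $\sigma^2=\lim N^{-1}\mathrm{Var}\,R_N$. For independent responses these are $\psi'(1)$ and $\psi''(1)$.

**Theorem 4.** *For every model in $\mathcal M$ and all $1\le m\le N$,*
$$P(\mathrm{Err}(X^*)\ge m)\le Ce^{-c\kappa^2m}\quad\text{if }\kappa>0,$$
$$\sup_{\hat X}P(\mathrm{Ov}(\hat X)\ge m)\le Ce^{-c\kappa^2m}\quad\text{if }\kappa<0.$$

Proof. We may assume $m\ge\kappa^{-2}$. Let $\mathcal G$ be the event that both $R_i$ and $R_N-R_{N-i}$ are within $|\kappa|i/2$ of $\kappa i$ for all $m\le i\le N$.

A violation with $2^lm\le i<2^{l+1}m$ forces the martingale to oscillate by at least $|\kappa|2^{l-1}m-C$ during its first or last $2^{l+1}m$ steps. The maximal Azuma inequality bounds the probability of this by $C\exp(-c\kappa^22^lm)$. Summing over $l\ge0$ gives $P(\mathcal G^c)\le Ce^{-c\kappa^2m}$.

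Let $\kappa>0$. On $\mathcal G$, the event $\mathrm{Err}(X^*)=i\ge m$ implies $\Xi_{N-i}\ge e^{R_N-R_{N-i}}\ge e^{\kappa i/2}$. By (9), these events have total probability at most $C\kappa^{-1}e^{-\kappa m/2}$.

Let $\kappa<0$. By (9), $E[Z(X_m);\mathcal G]\le C|\kappa|^{-1}e^{-|\kappa|m/2}$. Use Markov's inequality, and (10) with $j=0$ and $\delta=e^{-|\kappa|m/4}$. We obtain
$$P(\mathrm{Ov}(\hat X)\ge m,\ \mathcal G)\le C|\kappa|^{-1}e^{-|\kappa|m/4}.$$

Since $|\kappa|^{-1}\le|\kappa|m$ and $|\kappa|\le C$, both bounds are at most $Ce^{-c\kappa^2m}$. ∎

### 5.2 The Critical Window: Where the Road Is Lost

Let $B$ be a standard Brownian motion, and let $\tau_\gamma$ be the almost surely unique maximizer of $B_t+\gamma t$ on $[0,1]$. By Sparre Andersen's identity [18, Chapter VI], $\tau_\gamma$ has the same law as the time this process spends above zero. With $\Phi$ the normal distribution function, it follows that
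$$E\tau_\gamma=\int_0^1\Phi(\gamma\sqrt t)\,dt,\qquad P(\tau_0\le t)=\frac2\pi\arcsin\sqrt t. \tag{11}$$

**Theorem 5.** *Take a sequence of models in $\mathcal M$ with $N\to\infty$, $\sigma\to\sigma_0>0$ and $\kappa\sqrt N/\sigma\to\gamma\in\mathbb R$. Then $\mathrm{Ov}(X^*)/N$ converges in law to $\tau_\gamma$. Moreover, for any estimators and any $\delta>0$,*
$$P\big(\mathrm{Ov}(\hat X)\ge\mathrm{Ov}(X^*)+\delta N\big)\to0.$$

Proof. We use the martingale invariance principle [19]. It gives convergence to $B$ when the largest normalized increment tends to zero in $L^2$ and, for each $t$, the sum of squared increments up to time $t$ tends to $t$ in probability. Lemma 4 supplies both conditions, on any stretch of road whose length tends to infinity. In particular, $R_{\lfloor Nt\rfloor}/(\sigma\sqrt N)$ converges in law, as a process, to $B_t+\gamma t$.

Let $\tau$ be the first maximizer of $R_i$ over $0\le i\le N$. Uniqueness of the Brownian maximizer shows that $\tau/N$ converges in law to $\tau_\gamma$, and that
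$$\lim_{\varepsilon\to0}\limsup_{N}P\big(R_i\ge R_\tau-\varepsilon\sqrt N\text{ for some $i$ with }|i-\tau|>\delta N\big)=0. \tag{12}$$
By (9), we may also assume that $\sum_j\Xi_j\le N^2$, at a cost of $C/N$ in probability. It suffices to prove that each of the following holds with probability tending to one:

(i) $\mathrm{Ov}(\hat X)\le\tau+\delta N$, for any given sequence of estimators;

(ii) for any fixed $A$, every path with $S(x)\ge M_N-A$ has $|\mathrm{Ov}(x)-\tau|\le\delta N$.

*Proof of (i).* Apply (10) with threshold $N^{-3}$ to all pairs $j\le k$. With probability tending to one, $k=\mathrm{Ov}(\hat X)$ then satisfies
$$\max_{j\le k}R_j\le\log Z(X_k)+3\log N\le\max_{i\ge k}R_i+5\log N.$$
So some $i\ge k$ has $R_i\ge R_\tau-5\log N$. Now use (12).

*Proof of (ii).* We show that the clutter beyond the peak contains a path which loses almost no reward. Fix $\varepsilon>0$. We first claim that, for large $N$ and all $n\le N$,
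$$\mathbb P_o(M_n\ge-\varepsilon\sqrt N)\ge e^{-2\varepsilon\sqrt N}. \tag{13}$$

Plant a road of length $n$ in the same model. By Lemma 4, the invariance principle and (9), the event
$$\max_{i\le n}|R_i|\le\varepsilon\sqrt N,\qquad \sum_j\Xi_j\le N^2$$
has probability at least some $c_\varepsilon>0$, uniformly in $n\le N$ for large $N$. On this event the image lies in
$$\mathcal H=\{M_n\ge-\varepsilon\sqrt N,\ W_n\le N^2e^{\varepsilon\sqrt N}\}.$$
By (8), $c_\varepsilon\le\mathbb E_o[W_n;\mathcal H]\le N^2e^{\varepsilon\sqrt N}\,\mathbb P_o(\mathcal H)$. This proves (13).

Return to the road of length $N$, and put $\ell=\lceil5\varepsilon\sqrt N\rceil$. With probability tending to one, for every $j$, all descendants $u$ of $X_j$ within $\ell$ levels satisfy
$$S(u)\ge R_j-C\ell. \tag{14}$$
In the hidden Markov case this follows from Lemma 3. In the independent case it follows from Chernoff's bound and a union bound over at most $(N+1)Q^{\ell+1}$ pairs.

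For $j\le N-\ell$, there are $Q^\ell-1\ge e^{3\varepsilon\sqrt N}$ off-road vertices $u$ exactly $\ell$ levels below $X_j$. Given the road and the states above that depth, their images $Y^u$ are independent, and each has law at least $\eta\,\mathbb P_o$. By (13), one of them contains a path with $S^u(x)\ge-\varepsilon\sqrt N$, except with probability at most $\exp(-\eta e^{\varepsilon\sqrt N})$. For $j>N-\ell$, (14) applies to the road itself.

A union bound over $j$, together with (14) and Lemma 3, now gives $M_N\ge R_\tau-C\varepsilon\sqrt N$ with probability tending to one. A path with overlap $j$ has reward at most $R_j+2\log N$. So every path in (ii) satisfies
$$R_{\mathrm{Ov}(x)}\ge R_\tau-C\varepsilon\sqrt N-A-2\log N.$$
Since $\varepsilon$ is arbitrary, (12) proves (ii). ∎

At the transition, then, the best estimator recovers half of the road on average, but the recovered fraction does not concentrate. Our last theorem describes the approach to the transition from the solvable side.

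**Theorem 6.** *Take a sequence of models in $\mathcal M$ with $\kappa>0$, $\kappa\to0$, $\sigma\to\sigma_0>0$ and $N\kappa^2\to\infty$. Then*
$$\inf_{\hat X}E\,\mathrm{Err}(\hat X)\ \sim\ E\,\mathrm{Err}(X^*)\ \sim\ \frac{\sigma^2}{2\kappa^2}.$$

Proof. Fix $t>0$. Put $n=\lceil t\sigma^2/\kappa^2\rceil$, which is eventually less than $N$, and let $u=X_{N-n}$. Let $\tau$ be the first maximizer of $S^u(X_{N-n+i})$ over $0\le i\le n$. By Lemmas 3 and 4 and the invariance principle, $\tau/n$ converges in law to $\tau_{\sqrt t}$.

After a cut at $u$, the last $n$ turns and $Y^u$ form a fresh problem of length $n$. The vertex $u$ and the remaining image act only as independent randomization. Statements (i) and (ii) above apply to this problem. By the density bound in Lemma 3, they also hold without the cut.

Apply (i) to the last $n$ turns of any estimator. It gives $\mathrm{Err}(\hat X)\ge n-\tau-\delta n$ with probability tending to one. If $\mathrm{Err}(X^*)\le n$, then $X^*$ maximizes $S^u$ up to a constant. So (ii) gives $\mathrm{Err}(X^*)\le n-\tau+\delta n$ on this event, apart from a set of vanishing probability.

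By Theorem 4,
$$\frac{\kappa^2}{\sigma^2}E[\mathrm{Err}(X^*);\,\mathrm{Err}(X^*)>n]\le C(1+t)e^{-ct},$$
where the constants may also depend on $\sigma_0$. By (11),
$$g(t):=t\,E(1-\tau_{\sqrt t})=\int_0^t\Phi(-\sqrt s)\,ds.$$
Letting $\delta\to0$, we obtain
$$g(t)\le\liminf\frac{\kappa^2}{\sigma^2}\inf_{\hat X}E\,\mathrm{Err}(\hat X)\le\limsup\frac{\kappa^2}{\sigma^2}E\,\mathrm{Err}(X^*)\le g(t)+C(1+t)e^{-ct}.$$
As $t\to\infty$, $g(t)$ tends to $E[B_1^2;B_1>0]=1/2$. ∎

## 6 Discussion

The parameter $K$ comes from treating false paths one at a time. Theorem 3 shows that this gives the right exponent exactly when $\theta\le1/2$. For weaker cues, the exponent is set by the speed $v$ of the best path through pure clutter, and the power of $m$ is set by the logarithmic correction to that speed.

The results have several limitations. As in [1], paths which separate never meet again, and inference uses the true model. Theorem 3 is proved only for independent responses. Its constants are not identified, and for $\theta=\infty$ it gives only the exponent. In the hidden Markov model, MAP may use the clutter beyond the end of the road. The impossibility bounds remain valid if that part of the image is withheld.

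## 7 Conclusion

For the road model of Yuille and Coughlan, MAP attains the optimal error probability, up to a constant, throughout the phase $\kappa>0$, and that probability is given by (2). Near the transition, performance depends only on the mean $\kappa$ and variance $\sigma^2$ of the reward per arc, even in correlated clutter. The road is recovered up to the peak of its accumulated reward. This yields both the arcsine law and the expected error $\sigma^2/(2\kappa^2)$.

## Appendix

We prove Lemma 4. For independent responses, take $\Delta_i$ to be the centred steps along the road. They are i.i.d. and uniformly sub-Gaussian, which gives all the assertions. For hidden Markov responses we combine filter stability, as in [20], with Gordin's martingale approximation [21]. Below, $\rho<1$ depends only on $\eta$ and may change from line to line.

**Reduction to a chain.** Let $a_i$ be the $i$-th turn and $h_i$ the state at $X_i$. Let $V_i$ consist of the response at $X_i$ and the images on the $Q-1$ subtrees which leave the road there. Then $\omega_i=(a_{i+1},h_i,V_i)$, $0\le i<N$, is a homogeneous Markov chain, which we continue indefinitely. Let $\mathcal F_i$ be its filtration. Since $A_{on}\ge\eta$, the chain forgets its initial condition at a geometric rate in total variation.

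Given the states $h_i$, the $V_i$ are independent, with densities $f(h_i,\cdot)$ relative to a common measure. These densities are the same whether the arcs of $X$ are on or off. The image outside $Y^{X_k}$ is $(V_0,\dots,V_{k-1})$. Lemma 3 therefore gives $|R_k-\sum_{i<k}\zeta_i|\le C$, where
$$\zeta_i=\log p(a_{i+1})+\log\frac{\sum_hq_i^{on}(h)f(h,V_i)}{\sum_hq_i^{off}(h)f(h,V_i)}.$$
Here $q_i^{on}$ and $q_i^{off}$ are the laws of $h_i$ given $V_0,\dots,V_{i-1}$, computed with $A_{on}$ and $A_{off}$ respectively. Their entries are at least $\eta$, so $|\zeta_i|\le C$.

**Locality.** Call a bounded adapted sequence $(\chi_i)$ *local* if there are functions $F_r$, bounded by $C$, such that
$$|\chi_i-F_r(\omega_{i-r},\dots,\omega_i)|\le C\rho^r\qquad(r\le i).$$

Each filter is updated by multiplying by $f(\cdot,V_i)$, applying its transition matrix and normalizing. The first operation, restricted to the states where $f>0$, does not increase Hilbert's projective distance. By Birkhoff's theorem [22], a matrix with entries in $[\eta,1]$ contracts this distance by a factor at most $(1-\eta)/(1+\eta)$. So restarting both filters from the uniform law at time $i-r$ changes $\zeta_i$ by at most $C\rho^r$. Hence $(\zeta_i)$ is local.

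Every local sequence has a constant $\bar\chi$ with
$$|E[\chi_{i+r}\mid\mathcal F_i]-\bar\chi|\le C\rho^r. \tag{15}$$
To see this, replace $\chi_{i+r}$ by $F_{\lfloor r/2\rfloor}$. By mixing, its conditional mean is geometrically close to its stationary mean. These stationary means converge geometrically, as one sees by comparing $F_r$ with $F_{r+1}$ at a time tending to infinity. It follows from (15) that the covariances of a local sequence decay geometrically.

**The martingale.** Set $\kappa=\bar\zeta$ and
$$G_i=\sum_{l\ge1}E[\zeta_{i+l}-\kappa\mid\mathcal F_i],\qquad\Delta_i=\zeta_i-\kappa+G_i-G_{i-1}.$$
By (15), $G_i$ is bounded. The $\Delta_i$ are thus bounded martingale differences, and Hoeffding's lemma gives the exponential moment bound. Telescoping gives the representation of $R_k$.

Finally, $(G_i)$ is local. Truncate its series after $r$ terms and replace each $\zeta_{i+l}$ by its approximation $F_r$. The error is at most $C(r+1)\rho^r$. By the Markov property, the result is a fixed function of $\omega_{i-r},\dots,\omega_i$.

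Hence $(\Delta_i^2)$ is local too. Let $\sigma^2$ be its constant in (15). The average of $n$ consecutive terms has mean $\sigma^2+O(1/n)$ and variance $O(1/n)$. This proves the last assertion of Lemma 4. ∎
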